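# Error Feedback for Clipped Performative SGD: A Sharp Stability Threshold and a Remedy

Claude

*Autonomous unpublished manuscript*

## Abstract

DiceSGD corrects the bias of gradient clipping by storing the clipped-off part of each gradient and feeding it back. Its known guarantee in performative prediction assumes that this memory stays bounded. We ask how much performativity the algorithm can actually tolerate. Let $C_1\le C_2$ be its clipping levels, and let $\kappa=L\beta/\mu$ be the normalized sensitivity, so that unclipped SGD converges for $\kappa<1$. We show that the stability threshold of DiceSGD is exactly
$$\kappa_\star=C_1\big/\sqrt{C_1^2+C_2^2}\ \le\ 1/\sqrt2 .$$
Below it, the iterates are bounded on average at every noise level, and they converge when the noise is small. Above it, they can spiral to infinity on a planar mean estimation problem that plain clipped SGD solves without bias. Under large Gaussian noise, convergence can fail at any positive sensitivity. Finally, we show that a vanishing leak in the memory restores convergence at every noise level whenever $\kappa^2+(C_1/C_2)^2<1$.

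## 1 Introduction

In performative prediction, the deployed model changes the data on which it is trained [Perdomo et al., 2020]. For strongly convex losses, one ratio $\kappa=L\beta/\mu$ measures the strength of this effect. When $\kappa<1$, SGD finds the performatively stable (PS) solution with squared error $O(1/t)$ [Mendler-Dünner et al., 2020; Drusvyatskiy and Xiao, 2023]. Beyond that range, finding a stable model is PPAD-hard [Anagnostides et al., 2026], although no-regret algorithms still produce stable mixtures [Farina and Perdomo, 2026].

Gradient clipping biases SGD [Chen et al., 2020; Koloskova et al., 2023], and several error feedback schemes aim to correct it. Elesedy and Hutter [2023] bound the memory of U-Clip when the clipping level exceeds the mean gradient. Zhang et al. [2024] introduce DiceSGD and analyze it for bounded gradients. Islamov et al. [2025] show that a different scheme, Clip21-SGD, can fail because of gradient noise. None of these works studies decision-dependent data.

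The closest work is that of Li, Yemini and Wai [2024]. They show that performativity amplifies the clipping bias, and they propose DiceSGD as a cure. Their $O(1/t)$ bound covers all $\kappa<1$ and $C_2\ge C_1$. It rests on a hypothesis about the memory $e_t$, their A8, which they check numerically:
$$\sup_t\mathbb E\|e_t\|^2<\infty. \tag{BM}$$

DiceSGD then runs two coupled feedback loops, one through the population and one through the memory. We ask whether the loops can destabilize each other, and at what sensitivity. Our contributions are:

- For $\kappa<\kappa_\star$, we prove stability without (BM) and without bounded gradients. If the noise is at most $C_2/32$, the iterates converge almost surely and the memory is bounded in probability.
- We give a matching lower bound for every $C_2\ge C_1$. For $\kappa>\kappa_\star$, DiceSGD can diverge with constant steps and fail to converge with $1/t$ steps, even without noise.
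- With large Gaussian noise, we show that both (BM) and convergence can fail at arbitrarily small $\kappa>0$.
- We give a one-line modification that reverses the effect of $C_2/C_1$ and can reach every $\kappa<1$.

The proofs borrow several classical ideas. Far from the solution, DiceSGD resembles a vector version of the twisting controller [Levant, 1993], and we adapt its energy function [Orlov, 2005]. The instability is of the kind caused by circulatory forces in mechanics [Krechetnikov and Marsden, 2007]. We also use fluid limits [Dai, 1995], differential inclusions [Benaïm et al., 2005], and the virtual iterate of error feedback analyses, as in Li et al. [2024].

§2 describes the algorithm, §3 establishes the threshold, and §4 presents the remedy. Proofs are in the appendices.

**Notations.** Norms are Euclidean, and $\mathbb E_t$ conditions on the first $t$ iterations. Put $\operatorname{clip}_C(x)=\min\{1,C/\|x\|\}x$ and $\rho_C(x)=x-\operatorname{clip}_C(x)$. Both maps are 1-Lipschitz. We write $X_t=O_P(r_t)$ if $X_t/r_t$ is bounded in probability. The constant $K$ may change from line to line.

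## 2 Problem Setup

Deploying $\theta\in\mathbb R^d$ induces a data distribution $\mathcal D(\theta)$. For a loss $\ell$, let $f(\theta;\theta')=\mathbb E_{Z\sim\mathcal D(\theta')}\ell(\theta;Z)$. Gradients are taken in the first argument.

**Definition 1.** A point $\theta_{PS}$ is a PS solution if it minimizes $f(\cdot\,;\theta_{PS})$.

Fix $0<C_1\le C_2$ and set $e_0=0$. At each iteration, DiceSGD draws $Z_{t+1}\sim\mathcal D(\theta_t)$ and independent privacy noise $\zeta_{t+1}\sim\mathcal N(0,\sigma_{DP}^2I)$, where $\sigma_{DP}\ge0$. With $g_{t+1}=\nabla\ell(\theta_t;Z_{t+1})$, it computes
$$
\begin{aligned}
v_{t+1}&=\operatorname{clip}_{C_1}(g_{t+1})+\operatorname{clip}_{C_2}(e_t),\\
\theta_{t+1}&=\theta_t-\gamma_{t+1}(v_{t+1}+\zeta_{t+1}),\\
e_{t+1}&=e_t+g_{t+1}-v_{t+1}=\rho_{C_2}(e_t)+\rho_{C_1}(g_{t+1}).
\end{aligned}\tag{1}
$$
The step sizes are given by
$$1/\gamma_t=1/\gamma_0+\lambda t,\qquad \gamma_0>0,\quad\lambda\ge0 .$$
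This covers both schedules used by Li et al.: constant steps ($\lambda=0$) and $\gamma_t=a_0/(a_1+t)$ ($\lambda=1/a_0$).

## 3 Main Results for DiceSGD

### 3.1 The Stability Threshold

**A1.** Each $f(\cdot\,;\theta')$ is $\mu$-strongly convex.

**A2.** $\|\nabla\ell(\theta;z)-\nabla\ell(\theta';z')\|\le L(\|\theta-\theta'\|+\|z-z'\|)$.

**A3.** $W_1(\mathcal D(\theta),\mathcal D(\theta'))\le\beta\|\theta-\theta'\|$, where the transport cost is the norm in A2.

**A4.** $\mathbb E_{Z\sim\mathcal D(\theta)}\|\nabla\ell(\theta;Z)-\nabla f(\theta;\theta)\|^2\le\sigma^2$.

Throughout, $\kappa=L\beta/\mu<1$, so $\theta_{PS}$ exists and is unique. Define
$$\tilde\mu=\mu-L\beta,\qquad k=C_1/C_2,\qquad \Delta=C_1\sqrt{1-\kappa^2}-C_2\kappa .$$
Then $\Delta>0$ exactly when $\kappa<\kappa_\star=k/\sqrt{1+k^2}$.

**Theorem 1 (Upper bound).** *Assume A1–A4 and $\kappa<\kappa_\star$.*

*(a) Let $B^2=(C_1+C_2)^2+d\sigma_{DP}^2$. Draw $\mathsf T\in\{1,\dots,T\}$ independently, with $\Pr(\mathsf T=t)\propto\gamma_{t+1}$. Then*
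$$\mu\,\mathbb E\|\theta_{\mathsf T}-\theta_{PS}\|\le8\sqrt{S_T}+\frac{S_T}{\Delta},\qquad S_T=68\sigma^2+L\,\frac{\|\theta_0-\theta_{PS}\|^2+4B^2\sum_{t=1}^T\gamma_t^2}{\sum_{t=1}^T\gamma_{t+1}} .$$

*(b) If $\sigma\le C_2/32$ and $\lambda>0$, then $\theta_t\to\theta_{PS}$ almost surely. If also $\lambda<2\tilde\mu$, then $\|\theta_t-\theta_{PS}\|^2=O_P(1/t)$ and $e_t=O_P(1)$.*

See §B for the proof. The noise condition in (b) allows rare large gradients, which are a source of clipping bias. It depends on neither the dimension nor the condition number, and it does not tighten as $\kappa\uparrow\kappa_\star$.

The following informal picture explains $\Delta$. Far from $\theta_{PS}$, the clipped gradient acts as friction and the memory acts as a restoring force. Let $G=\nabla f(\theta;\theta_{PS})$. Friction removes energy at rate at least $C_1\sqrt{1-\kappa^2}\,\|G\|$. The distribution shift lets the restoring force add energy at rate up to $C_2\kappa\|G\|$. A rotating shift attains both bounds at once.

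To construct such a shift, identify $\mathbb R^2$ with $\mathbb C$. For $a>0$ and a centered random variable $\xi$ with variance $\sigma^2\geq 0$, consider
$$\ell(\theta;z)=\tfrac12|\theta-z|^2,\qquad Z=(1-A)\theta-\xi,\qquad A=\frac{1+ia}{1+a^2}. \tag{2}$$
The stochastic gradient is $A\theta+\xi$, and $\theta_{PS}=0$. Assumptions A1–A4 hold with $\mu=L=1$ and $\beta=\kappa=a/\sqrt{1+a^2}$. Thus $\kappa>\kappa_\star$ exactly when $a>k$.

**Theorem 2 (Lower bound).** *For every $k\in(0,1]$ there is $\bar a>k$ with the following property. Fix $a\in(k,\bar a)$, clipping levels with $C_1/C_2=k$, and any $\gamma_0$, $\sigma_{DP}$ and law of $\xi$. There is a constant $K$ such that, whenever $\|\theta_0\|\ge K$ and $\lambda\|\theta_0\|\le1/K$, DiceSGD on (2) satisfies*
$$\|\theta_t\|\ge\frac1K\min\Big\{\|\theta_0\|+\sum_{i=1}^t\gamma_i,\ \frac1\lambda\Big\}\ \text{ for all }t,\qquad\limsup_{t\to\infty}\frac{\|e_t\|}{t}>0,$$
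*with probability at least $1-K/\|\theta_0\|$. If $\lambda=0$ and $\sigma_{DP}>0$, then $\|\theta_t\|+\|e_t\|\to\infty$ almost surely from every $\theta_0$.*

See §C for the proof. Since A3 is an upper bound, these instances satisfy it for every $\beta>\kappa_\star$ once $a$ is close enough to $k$. The threshold is therefore sharp in both parts of Theorem 1.

With a constant step, however small, the error grows linearly. With steps $a_0/(a_1+t)$ and $a_0$ large, it eventually stays above a constant multiple of $a_0$. In both cases (BM) fails, because (BM) implies $\sum_t\mathbb E\|e_t\|^2/t^2<\infty$ and hence $e_t/t\to0$ almost surely.

**Remark 1.** The failure is caused by the bias correction. For isotropic Gaussian $\xi$, symmetry and monotonicity of clipping make $\mathbb E\operatorname{clip}_{C_1}(A\theta+\xi)$ a positive multiple of $A\theta$. Also $\langle\theta,A\theta\rangle=\|\theta\|^2/(1+a^2)$. By the Robbins–Siegmund theorem (§A), clipped SGD without memory converges to $\theta_{PS}$ for all $a,\lambda>0$.

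### 3.2 Heavy Clipping

Private training often uses clipping levels far below the gradient noise. In that regime, any positive sensitivity can prevent convergence.

**Theorem 3.** *Fix $C_1\le C_2$, $\gamma_0$, $\sigma_{DP}$ and any $a\in(0,k)$. There is $K$ such that the following holds for all $\sigma\ge K$. Run DiceSGD on (2) with $\xi\sim\mathcal N(0,\frac{\sigma^2}{2}I)$, $\lambda=1/\sigma$ and $\|\theta_0\|=\sigma$. With probability at least $1-K/\sigma$,*
$$\inf_t\|\theta_t\|\ge\sigma/K\qquad\text{and}\qquad\limsup_{t\to\infty}\|e_t\|/t>0 .$$

See §D for the proof. Some noise condition is therefore necessary in Theorem 1(b). In particular, A1–A4 do not imply (BM) at any positive sensitivity.

## 4 Restoring Stability with a Leak

We let the saturated part of the memory decay. This is back-calculation anti-windup from control theory [Åström and Rundqwist, 1989], with a vanishing gain. Replace the last line of (1) by
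$$e_{t+1}=(1-\eta_t)\rho_{C_2}(e_t)+\rho_{C_1}(g_{t+1}),\qquad\eta_t=(t+1)^{-3/4}. \tag{3}$$
The bound $\|v_t\|\le C_1+C_2$ is unchanged, and the leak uses no problem parameters.

**Theorem 4.** *Assume A1–A3, and A4 with its right side relaxed to $\sigma^2(1+\|\theta-\theta_{PS}\|^2)$ for an arbitrary $\sigma$. Suppose that $\lambda>0$ and*
$$\kappa^2+(C_1/C_2)^2<1 .$$
*Then DiceSGD with (3) converges to $\theta_{PS}$ almost surely from every $\theta_0$. If also $\lambda<2\tilde\mu$, then $\|\theta_t-\theta_{PS}\|^2=O_P(1/t)$ and $e_t=O_P(1)$.*

See §E for the proof. Because $\eta_t\gg\gamma_t$, the memory forgets before the model can rotate. Because $\eta_t\ll t^{-1/2}$, the resulting bias is smaller than the statistical error.

The table evaluates the two conditions. A larger $C_2/C_1$ narrows the stable range of DiceSGD and widens the guaranteed range of (3).

| $C_2/C_1$ | 1 | 2 | 3 | 10 |
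|---|---|---|---|---|
| Exact threshold $\kappa_\star$ for (1) | 0.707 | 0.447 | 0.316 | 0.100 |
| Bound on $\kappa$ in Theorem 4 for (3) | none | 0.866 | 0.943 | 0.995 |

The experiments of Li et al. use $C_2=C_1$. The convergence theorem of Zhang et al. prescribes $C_2\ge3C_1$.

**Conclusions.** Error feedback lowers the tolerable sensitivity from $\mu/L$ to exactly $\kappa_\star\mu/L$. A vanishing leak, with $C_2/C_1$ large enough, recovers the whole range. Our rates hold in probability, whereas the rate that Li et al. derive from (BM) holds in mean square. We do not treat the boundary $\kappa=\kappa_\star$, the exact convergence region at intermediate noise, or privacy accounting for (3). We report no experiments.

## A Useful Facts

This section applies to both (1), where $\eta_t=0$, and (3). It uses only the relaxed form of A4. Translate so that $\theta_{PS}=0$, and set
$$h(\theta)=f(\theta;0)-f(0;0),\qquad G=\nabla h,\qquad F(\theta)=\nabla f(\theta;\theta),$$
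$$H(\theta)=\mathbb E_{Z\sim\mathcal D(\theta)}\operatorname{clip}_{C_1}(\nabla\ell(\theta;Z)),\qquad b=F-H .$$
A subscript $t$ denotes evaluation at $\theta_t$, and $\xi_{t+1}=g_{t+1}-F_t$.

Since $L\beta<\mu\le L$, coupling the distributions shows that $F$, $H$ and $b$ are $2L$-Lipschitz. It also gives $\|F-G\|\le L\beta\|\theta\|\le\kappa\|G\|$. Hence
$$\langle G,F\rangle\ge(1-\kappa)\|G\|^2,\qquad\angle(F,G)\le\arcsin\kappa,\qquad\langle\theta,F\rangle\ge\tilde\mu\|\theta\|^2. \tag{4}$$

Let $u_t=\gamma_te_t$ and $x_t=\theta_t-u_t$. From $\gamma_{t+1}=\gamma_t(1-\lambda\gamma_{t+1})$ we get
$$x_{t+1}=x_t-\gamma_{t+1}\big(F_t+\xi_{t+1}+\zeta_{t+1}-\lambda u_t-\eta_t\rho_{C_2}(e_t)\big). \tag{5}$$
If $\lambda>0$, boundedness of $v_t$ gives $\mathbb E\|\theta_t\|^2=O(\log^2t)$. So $\sum\gamma_t\xi_t$ and $\sum\gamma_t\zeta_t$ are $L^2$-bounded martingales. Almost surely, they converge and $\|\theta_t\|=O(\log t)$.

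We use the theorem of Robbins and Siegmund [1971]. If nonnegative adapted sequences satisfy $\mathbb E_tX_{t+1}\le X_t-Y_t+Y'_t$ and $\sum Y'_t<\infty$, then almost surely $X_t$ converges and $\sum Y_t<\infty$.

**Lemma 1 (Local rate).** *Suppose that $0<\lambda<2\tilde\mu$, $\|b(0)\|<C_2$, and $(\theta_t,u_t)\to0$ almost surely. Then $\theta_t=O_P(t^{-1/2})$ and $e_t=O_P(1)$.*

*Proof.* Fix $\alpha\in(\lambda/2,\tilde\mu)$. Choose $\epsilon,\delta>0$ such that $\alpha\delta\le\epsilon$ and $\|b(\theta)\|\le C_2-\epsilon$ for $\|\theta\|\le\delta$. For large $n$, let $\Omega_t$ be the event that $\|\theta_i\|,\|u_i\|\le\delta$ for $n\le i\le t$. Then $\Pr(\bigcap_t\Omega_t)\to1$ as $n\to\infty$, so it suffices to prove the bounds on $\Omega_t$. Write $\gamma=\gamma_{t+1}$.

A 1-Lipschitz map does not increase variance. Thus, on $\Omega_t$,
$$\mathbb E_t\|e_{t+1}\|^2\le\big((\|e_t\|-C_2)_++C_2-\epsilon\big)^2+K\le\|e_t\|^2-2\epsilon\|e_t\|+K. \tag{6}$$

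Let $Y_t=(\|x_t\|^2+\gamma_t)^{1/2}$. For large $t$, (4) gives $\|x-\gamma F(x)\|\le(1-\alpha\gamma)\|x\|$. The drift in (5) differs from $F(x_t)$ by at most $((2L+\lambda)\gamma_t+\eta_t)\|e_t\|\le\epsilon\sqrt\gamma\,\|e_t\|$. Jensen's inequality and $Y_t\ge\sqrt\gamma$ give
$$
\begin{aligned}
\mathbb E_tY_{t+1}&\le\big((1-\alpha\gamma)^2Y_t^2+K\gamma^2\big)^{1/2}+\epsilon\gamma^{3/2}\|e_t\|\\
&\le(1-\alpha\gamma)Y_t+\gamma^{3/2}(K+\epsilon\|e_t\|).
\end{aligned}
$$
On $\Omega_t$ we have $\epsilon\|e_t\|\ge\alpha\gamma\|e_t\|^2$. Therefore $W_t=Y_t+\gamma_t^{3/2}\|e_t\|^2$ satisfies
$$\mathbb E_tW_{t+1}\le(1-\alpha\gamma)W_t+K\gamma^{3/2}.$$
Since $\alpha/\lambda>1/2$, induction gives $\mathbb E[W_t\mathbf 1_{\Omega_t}]=O(t^{-1/2})$. The first claim follows from $\|\theta_t\|\le2W_t$.

For the second claim, (6) implies $\mathbb E_t\|e_{t+1}\|\le\max\{\|e_t\|-\epsilon/2,K\}$. The martingale differences $\chi_{i+1}=(\|e_{i+1}\|-\mathbb E_i\|e_{i+1}\|)\mathbf 1_{\Omega_i}$ have bounded variance, and on $\Omega_t$,
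$$\|e_t\|\le K+\|e_n\|+\max_{n\le j\le t}\sum_{j<i\le t}(\chi_i-\epsilon/2).$$
Group the indices by $2^m\le t-j<2^{m+1}$ and apply Doob's inequality. The maximum exceeds $r\ge1$ with probability at most $\sum_mK2^m/(r+\epsilon2^{m-1})^2=O(1/r)$, uniformly in $t$. ∎

## B Proof of Theorem 1

Put $r=\max\{1,\|F\|/C_1\}$, $\bar F=F/r=\operatorname{clip}_{C_1}(F)$ and $\bar G=G/r$. Then $\|\bar F-\bar G\|\le\kappa\|\bar G\|$ and $\|\bar G\|\le C_1/(1-\kappa)$.

**Lemma 2 (Dissipation).** *For $\|q\|\le C_2$,*
$$\langle G,\bar F+q\rangle-\langle q,F-\bar F\rangle+\|q\|^2\ \ge\ D,$$
*where $D=(1-\kappa)\|\bar G\|^2-\|q\|\|\bar G\|+\|q\|^2+\Delta(\|G\|-\|\bar G\|)$.*

*Proof.* The left side equals
$$\langle\bar G,\bar F+q\rangle+\|q\|^2+(r-1)\big[\langle\bar G,\bar F\rangle-\langle q,\bar F-\bar G\rangle\big].$$
Bound the first inner product by (4) and Cauchy–Schwarz. If $r>1$, then $\|\bar F\|=C_1$, and the angle bound in (4) makes the bracket at least $\Delta\|\bar G\|$. ∎

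**One-step inequality.** Let $q_t=\operatorname{clip}_{C_2}(e_t)$ and $m_t=(\|e_t\|-C_2)_+$, so that $\langle q_t,e_t\rangle=C_2m_t+\|q_t\|^2$. Take the inner product of $q_t$ with $e_t=\rho_{C_2}(e_{t-1})+\rho_{C_1}(g_t)$. Since $\rho_{C_1}$ is 1-Lipschitz,
$$C_2(m_t-m_{t-1})\le\langle q_t,F_t-\bar F_t\rangle-\|q_t\|^2+\|q_t\|\|\xi_t\|+2LC_2\|\theta_t-\theta_{t-1}\|. \tag{7}$$

We also have $\|\operatorname{clip}_{C_1}(g)-\bar F\|\le2\|g-F\|/r$ for every $g$. To see this, let $r'=\max\{1,\|g\|/C_1\}$, write
$$\frac g{r'}-\frac Fr=\frac{g-F}{r}+\frac g{r'}\cdot\frac{r-r'}{r},$$
and use $\|g/r'\|\le C_1$ and $|r-r'|\le\|g-F\|/C_1$.

Our Lyapunov function reads the memory with a delay of one step:
$$V_t=h(\theta_t)+C_2\gamma_tm_{t-1}.$$
Combine the $L$-smoothness of $h$, the two bounds above, Lemma 2 with $q=q_t$, and $\gamma_{t+1}\le\gamma_t$. For $t\ge1$ this gives
$$V_{t+1}\le V_t-\gamma_{t+1}\big[D_t-2\|\bar G_t\|\|\xi_{t+1}\|-\|q_t\|\|\xi_t\|+\langle G_t,\zeta_{t+1}\rangle\big]+\varepsilon_t, \tag{8}$$
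where $\varepsilon_t=\frac L2\|\theta_{t+1}-\theta_t\|^2+2LC_2\gamma_{t+1}\|\theta_t-\theta_{t-1}\|$ satisfies $\mathbb E\varepsilon_t\le\frac52LB^2\gamma_t^2$.

**Part (a).** Since $\kappa<1/\sqrt2$, we have $(1-\kappa-\frac1{30})(1-\frac1{30})>\frac14$. Hence
$$D\ge\tfrac1{30}(\|\bar G\|^2+\|q\|^2)+\Delta(\|G\|-\|\bar G\|).$$
By Young's inequality,
$$2\|\bar G\|\|\xi\|\le\tfrac1{60}\|\bar G\|^2+60\|\xi\|^2,\qquad\|q\|\|\xi\|\le\tfrac1{30}\|q\|^2+8\|\xi\|^2 .$$
Take expectations in (8), sum, and use $\mathbb EV_1\le L\|\theta_0\|^2+LB^2\gamma_1^2$. This yields
$$\tfrac1{60}\mathbb E\|\bar G_{\mathsf T}\|^2+\Delta\,\mathbb E\big(\|G_{\mathsf T}\|-\|\bar G_{\mathsf T}\|\big)\le S_T .$$
Both terms are nonnegative and $\mu\|\theta\|\le\|G\|$, so (a) follows.

**Part (b).** In (8), bound $\|q_t\|\|\xi_t\|$ by $C_2\|\xi_t\|$. Center the two noise norms at their conditional means, which are at most $\sigma$. The centered terms and the $\zeta$ term sum to $L^2$-bounded martingales, and $\sum\varepsilon_t<\infty$. Therefore
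$$V_{t+1}\le V_t-\gamma_{t+1}D_t'+n_t,\qquad D_t'=D_t-2\sigma\|\bar G_t\|-C_2\sigma, \tag{9}$$
where $\sum n_t$ converges almost surely. If $\|e_t\|\ge C_2$, minimizing over $\|\bar G_t\|$ gives
$$D'_t\ge C_2^2\left[\frac{31}{32}-\frac{(17/16)^2}{4(1-1/\sqrt2)}\right]\ge c_0:=\frac{C_2^2}{200}.$$
Because $\Delta>0$, we also have $D_t'\ge c_0$ whenever $\|\theta_t\|$ exceeds a constant.

At all remaining times, $m_t=0$ and $V_{t+1}=h(\theta_{t+1})$ is bounded, since $\theta_{t+1}-\theta_t\to0$. Summing (9) from just after the last such time shows that $\sup_tV_t<\infty$. Thus $(\theta_t,u_t)$ is bounded almost surely. Moreover $V_t-V(\theta_t,u_t)\to0$, where $V(\theta,u)=h(\theta)+C_2\|u\|$.

Interpolate $(\theta_t,u_t)$ on the clock $\sum\gamma_t$. The drifts are bounded and the noise series converge. By Arzelà–Ascoli and (5), each limit point is the value at time $0$ of a bounded Lipschitz curve on $\mathbb R$. This curve is a locally uniform limit of time shifts, and it satisfies
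$$\dot\theta-\dot u=-F(\theta)+\lambda u .$$
On the open set $\{u\ne0\}$, (9) gives $\dot V\le-c_0$ almost everywhere. Almost everywhere on $\{u=0\}$ we have $\dot u=0$, so $\dot V=-\langle G,F\rangle\le-2\tilde\mu V$.

Hence $\dot V\le-\min\{c_0,2\tilde\mu V\}$ almost everywhere. Boundedness at negative times forces $V=0$ at time $0$. So $(\theta_t,u_t)\to0$. Finally $\|b(0)\|=\|H(0)\|\le\sigma<C_2$, and Lemma 1 applies. ∎

## C Proof of Theorem 2

Let $\omega=C_2/(1+a^2)$. Given a starting index $t_0$ and a scale $R$, define
$$p=\frac{A\theta_t}{\omega R},\qquad y=\frac{u_t}{\omega R^2},\qquad\nu=\lambda R,\qquad\tau=\frac1R\sum_{t_0<j\le t}\gamma_j .$$
One iteration on (2) reads
$$\frac{p^+-p}{\tau^+-\tau}=-(1+ia)\frac{v+\zeta}{C_2},\qquad\frac{y^+-y}{\tau^+-\tau}=p-\nu y+\frac{\xi-v}{\omega R}. \tag{10}$$
Let $\operatorname{Sgn}y=y/|y|$, with $\operatorname{Sgn}0$ the closed unit disc. The limit as $R\to\infty$ is
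$$\dot p\in-(1+ia)\big(k\Phi(p)+\operatorname{Sgn}y\big),\qquad\dot y=p-\nu y. \tag{11}$$
We use two noise regimes:

- **Regime I** (this section). The law of $\xi$ is fixed and $\Phi=\operatorname{Sgn}$.
- **Regime II** (§D). Here $\xi=\omega R\xi^\circ$ with $\xi^\circ\sim\mathcal N(0,I/2)$, and $\Phi(p)=\mathbb E\operatorname{Sgn}(p+\xi^\circ)$.

In both regimes, $\Phi(p)$ is a positive multiple of $p$ for $p\neq0$. Put $\psi=\arg(y/p)$ and $\mathcal V=|p|^2/2+|y|$. For $p,y\ne0$,
$$\dot{\mathcal V}=|p|\big(a\sin\psi-k|\Phi(p)|\big)-\nu|y|. \tag{12}$$

In regime I, write $w=|p|^2/|y|$, $s=\sin\psi$ and $c=\cos\psi$, and let a prime denote $|p|\,d/d\tau$. Then $(\log p)'=-(1+ia)(k+e^{i\psi})$ and $(\log y)'=we^{-i\psi}-\nu|p|$. With $N(\psi)=a(k+c)+s$, the *shape* $X=(\psi,\log w)$ obeys
$$\psi'=N-ws,\qquad(\log w)'=2(as-k-c)-wc+\nu|p|. \tag{13}$$
Let $\psi_1\in(\pi/2,\pi]$ be the first positive zero of $N$, and put $\Sigma=(0,\psi_1)\times\mathbb R$.

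**Lemma 3 (Attracting spiral).** *In regime I, let $a>k$ and $\nu=0$. Every orbit of (13) in $\Sigma$ converges to one equilibrium $X_a$, and $|p|\to\infty$ along it. As $a\downarrow k$, $X_a\to X_k:=(\pi/2,\log(1+k^2))$. Every solution of (11) starting with $p\ne0$ and $y=0$ enters $\Sigma$ immediately.*

**Lemma 4 (Tracking).** *In either regime, let $\mathcal K$ be a compact set of triples $(p,y,\nu)$, and let $\mathcal U$ be a relatively open set of quadruples $(\tau,p,y,\nu)$, with $\nu\ge0$. Suppose every solution of (11) from $\mathcal K$ reaches $\mathcal U$ strictly before $p$ vanishes. Then there is $K$ with the following property.*

*Let $t_0$ be a stopping time and let $R\ge K$ be known at $t_0$. Suppose the rescaled state at $t_0$ is within $1/K$ of $\mathcal K$. With conditional probability at least $1-K\gamma_{t_0}/R$, the iterates reach $\mathcal U$ by time $\tau=K$ while keeping $|p|\ge1/K$.*

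The lemmas are proved in §C.1 and §C.2.

**A trapping region.** At $a=k$ and $\nu=0$, the Jacobian of (13) at $X_k$ is
$$\begin{pmatrix}-k&-(1+k^2)\\3+k^2&0\end{pmatrix}.$$
It has negative trace and positive determinant. So there is a small open ellipse $\mathcal E\ni X_k$, with closure in $\Sigma\cap\{1<w<3\}$, on whose boundary the field points strictly inward. For some $\delta>0$, these properties persist whenever $0<a-k\le\delta$ and $\nu|p|\le\delta$, and moreover $X_a\in\mathcal E$. Set $\bar a=k+\delta/6$ and
$$\mathcal T=\{X\in\mathcal E,\ \nu\sqrt{2\mathcal V}<\delta\}.$$
Membership in $\mathcal T$ does not depend on the scale $R$.

For $X\in\bar{\mathcal E}$ we have $|p|\le\sqrt{2\mathcal V}\le2|p|$. On the face $\nu\sqrt{2\mathcal V}=\delta$, (12) therefore gives
$$\dot{\mathcal V}\le|p|(a-k-\nu|p|/3)\le|p|(a-k-\delta/6)<0 .$$
Thus solutions from $\bar{\mathcal T}$ lie in $\mathcal T$ at all positive times, as long as $p\ne0$.

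**Two kinds of blocks.** Let $\tau_0=1/(8\sqrt{1+a^2})$. We apply Lemma 4 twice.

1. Take $\mathcal K_1=\{|p|=1,\ \nu=0\}\cap\{y=0\text{ or }X\in\bar{\mathcal E}\}$ and $\mathcal U_1=\mathcal T\cap\{|p|>2,\ \tau>\tau_0\}$. Lemma 3 verifies the hypothesis. Call the resulting constant $K_1$.
2. Take $\mathcal K_2=\bar{\mathcal T}\cap\{|p|=1\}$ and $\mathcal U_2=\mathcal T\cap\{|p|>1/2,\ \tau>\tau_0\}$. The hypothesis follows from trapping and $|\dot p|\le2\sqrt{1+a^2}$.

At the start $t_j$ of block $j$, choose $R_j=|A\theta_{t_j}|/\omega$. Use the first kind of block if $\lambda R_j\le1/K_1$, and the second otherwise. End the block when its target is reached.

The conditions on $\theta_0$ ensure that $R_0$ is large and $\lambda R_0\le1/(2K_1)$. As long as blocks succeed, $R_j$ at least doubles until the first block of the second kind. From then on, $R_j\ge1/(2K_1\lambda)\geq R_0$. In every block, $\gamma_{t_{j+1}}\le\gamma_{t_j}e^{-\lambda\tau_0R_j}$. Summing the conditional failure probabilities over the two phases gives at most
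$$K\gamma_0(1/R_0+\lambda)\le K'/\|\theta_0\| .$$

Suppose all blocks succeed. Throughout block $j$ we have $|\theta_t|\ge R_j/K$. During the doubling phase, $R_j\ge R_0$ and $\sum_{i\le t}\gamma_i\le K\sum_{i\le j}R_i\le2KR_j$. This proves the bound on $\theta_t$.

At block boundaries, $\gamma_{t_j}|e_{t_j}|\ge\omega R_j^2/3$. If $\lambda>0$, use $1/\gamma_t\ge\lambda t$. If $\lambda=0$, use $R_j\ge\gamma_0t_j/K$. In both cases $\limsup|e_t|/t>0$.

**Arbitrary initialization.** Let $\lambda=0$ and $\sigma_{DP}>0$, and fix a bounded set of states $(\theta,e)$. With probability bounded below on that set, the next step keeps $e$ bounded while the Gaussian noise makes $|\theta|$ exceed any prescribed level. For a large enough level, the rescaled state is within $1/K_1$ of $\mathcal K_1$. The argument above then gives divergence with probability at least $1/2$.

By Lévy's zero–one law, almost every path that visits the bounded set infinitely often must diverge, which is a contradiction. So each bounded set is visited only finitely often. ∎

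### C.1 Proof of Lemma 3

Put $z=w/s$. Then (13) takes the predator–prey form
$$\psi'=s^2(P-z),\qquad z'=zQ,$$
where $P=N/s^2$ and
$$Q=2(as-k-c)-\frac{cN}{s}=2as-2k-3c-\frac{ac(k+c)}{s}.$$
On $(0,\pi/2]$, $Q$ increases strictly from $-\infty$ to $2(a-k)>0$. For $\pi/2<\psi\le\psi_1$ with $\psi<\pi$, we have $Q\ge2(ks-k+|c|)>0$. So $Q$ has a unique zero $\psi_a<\pi/2$, and $\psi_a\to\pi/2$ as $a\downarrow k$. The unique equilibrium has $z_a=P(\psi_a)$, which gives $X_a\to X_k$.

We use a Lyapunov function of the type introduced by Ardito and Ricciardi [1995]. Let $n=(1+2k^2)/3\in(0,1]$ and define
$$\Gamma(\psi)=\int_{\psi_a}^{\psi}\frac{Q}{s^2}\,d\psi\ge0,\qquad\Lambda=z^{-n}\Gamma(\psi)+\int_{z_a}^z(r-z_a)r^{-n-1}dr .$$
Differentiation gives
$$\Lambda'=z^{-n}Q\,(P-z_a-n\Gamma).$$
The last factor vanishes at $\psi_a$. We show that it is strictly decreasing, so that its sign is opposite to that of $Q$.

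Put $m=1+kc>0$ and $\epsilon=1-k^2$. Direct computation, followed by $a\ge k$, gives
$$
\begin{aligned}
s^3\frac{d}{d\psi}(P-n\Gamma)&=-a\big[(2-n)m+2k^2s^2\big]+2k^2cs+2nks\\
&\le k\Big[-m+2s(m-s)+\epsilon\big(2s^2-\tfrac43s-\tfrac23m\big)\Big].
\end{aligned}
$$
The two parts of the bracket satisfy
$$-m+2s(m-s)\le-m+\tfrac12m^2=-\tfrac12(1-k^2c^2),$$
$$2s^2-\tfrac43s-\tfrac23m\le\tfrac23(s+|c|-1)<\tfrac13 .$$
Since $0\le\epsilon\le1-k^2c^2$, the bracket is at most $-\frac16(1-k^2c^2)<0$. Hence $\Lambda'\le0$, with equality only at $\psi=\psi_a$.

The integral over $r$ diverges as $z\to0$ and as $z\to\infty$. Thus $z$ stays in a compact subset of $(0,\infty)$, and $\Gamma$ stays bounded. Now $\Gamma\to\infty$ as $\psi\to0$. If $\psi_1=\pi$, then $k=1$ and $Q\to1$ there, so $\Gamma\to\infty$ at that end too. If $\psi_1<\pi$, then $\psi'<0$ at $\psi_1$.

The orbit is therefore precompact, and LaSalle's invariance principle gives convergence to $X_a$. By (13),
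$$(\log|p|)'=as-k-c\ \longrightarrow\ \tfrac12w_a\cos\psi_a>0,$$
where $w_a=z_a\sin\psi_a$. So $p$ never vanishes and $|p|\to\infty$.

Finally, a solution from $(p_0,0)$ has $y=\tau p_0+O(\tau^2)$. Hence $\psi\to0$ and $w\to\infty$ as $\tau\downarrow0$. For small $\tau$, the inequality $\psi\le0$ implies $\psi'=a(k+c)+(1-w)s>0$. Following the solution backward would then contradict $\psi\to0$. So $\psi>0$ for all small $\tau>0$. ∎

### C.2 Proof of Lemma 4

The martingale increments in (10) have conditional variance at most $K_0(\tau^+-\tau)^2$, and $\tau^+-\tau\le\gamma_{t_0}/R$. By Doob's inequality, their partial sums stay below $1/n$ on $0\le\tau\le n$, except with probability $K_0n^3\gamma_{t_0}/R$.

We claim that, for some $n$, every such realization with $R\ge n$ that starts within $1/n$ of $\mathcal K$ reaches $\mathcal U$ by time $n$ while keeping $|p|\ge1/n$. The lemma then follows with $K=\max\{n,K_0n^3\}$.

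Suppose not, and choose a violating realization for each $n$. The drifts are bounded on bounded time intervals and the mesh tends to zero. Along a subsequence, $\nu$ converges, the interpolated paths converge locally uniformly, and the drift terms converge weakly. Moreover,
$$\frac{\mathbb E_tv_{t+1}}{C_2}=k\,\mathbb E_\xi\operatorname{clip}_1\Big(\frac{\omega Rp+\xi}{C_1}\Big)+\operatorname{clip}_1\Big(\frac{\omega R^2y}{C_2\gamma_t}\Big).$$
The two terms have norms at most $k$ and $1$. They converge locally uniformly to $k\Phi(p)$ and $\operatorname{Sgn}y$ wherever these are single-valued. The limit is therefore a solution of (11) starting in $\mathcal K$.

By hypothesis, this solution reaches the open set $\mathcal U$ at a finite time, with $|p|$ bounded below until then. The chosen realizations do the same for large $n$, which is a contradiction. ∎

## D Proof of Theorem 3

Use regime II with the fixed scale $R=\sigma/\omega$. Then $\nu=1/\omega$, and the initial state has $|p|=|A|$ and $y=0$. The map $\Phi$ is smooth, and $\Phi(p)=\varphi(|p|)p$ with $\varphi$ positive and bounded. Also $|\Phi(p)|<1$, and $|\Phi(p)|\to1$ as $|p|\to\infty$.

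By (12), $\dot{\mathcal V}\le|p|(a-k|\Phi(p)|)-\nu|y|$ almost everywhere. This includes the set $\{y=0\}$, on which $p=\dot y=0$ almost everywhere. Since $a<k$, the right side is negative for large $\mathcal V$. Choose $\mathcal V_0$ above the initial energy such that solutions from $\{\mathcal V\le\mathcal V_0\}$ lie in $\{\mathcal V<\mathcal V_0\}$ at all positive times.

The angular momentum $J=\operatorname{Im}(\bar py)$ satisfies
$$\dot J=a\big(|y|+k\langle\Phi(p),y\rangle\big)-(k\varphi+\nu)J .$$
On $\{\mathcal V\le\mathcal V_0\}$, $|\Phi|$ is bounded away from $1$. So $J\ge0$ is preserved, and for some $\alpha,M>0$,
$$\dot J\ge\alpha|y|-MJ. \tag{14}$$
Consider a solution in this set that starts with $J>0$, or with $p\ne0$ and $y=0$. By (14), $J>0$ at all positive times, so $p$ never vanishes.

We claim that there is $j_0>0$ such that every such solution has $J>j_0$ at some time $\tau>1$. Suppose that $J\le j_0$ on $[1,\infty)$. Integrating (14) gives $\alpha\int_\tau^{\tau+1}|y|\le(1+M)j_0$ for all $\tau\ge1$.

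The functions $y$ and $\dot y$ are uniformly bounded and uniformly Lipschitz. By Arzelà–Ascoli, a small enough $j_0$ therefore makes both uniformly small, so that $|p|=|\dot y+\nu y|\le\alpha/(2M)$ on $[1,\infty)$. Since $J\le|p||y|$, (14) now gives $\dot J\ge MJ$. This contradicts $0<J\le j_0$ and proves the claim.

Apply Lemma 4 repeatedly, at $\nu=1/\omega$, with
$$\mathcal K=\{\mathcal V\le\mathcal V_0,\ J\ge j_0\}\cup\{|p|=|A|,\ y=0\},\qquad\mathcal U=\{\mathcal V<\mathcal V_0,\ J>j_0,\ \tau>1\}.$$
Each block multiplies the step size by at most $e^{-\nu}$. The total failure probability is thus $O(\gamma_0/R)=O(1/\sigma)$.

If all blocks succeed, then $|A\theta_t|\ge\sigma/K$ for all $t$. At block boundaries $|y|\ge j_0/\sqrt{2\mathcal V_0}$, which gives $\limsup|e_t|/t>0$. ∎

## E Proof of Theorem 4

**Step 1: the memory tracks its fixed point.** Define
$$e_t^*=\operatorname{clip}_{C_2}(b_t)+\rho_{C_2}(b_t)/\eta_t,\qquad\delta_t=e_t-e_t^* .$$
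Then $\eta_t\rho_{C_2}(e_t^*)=\rho_{C_2}(b_t)$ and $e_t^*=(1-\eta_t)\rho_{C_2}(e_t^*)+b_t$. Since $b_t=\mathbb E_t\rho_{C_1}(g_{t+1})$, the recursion (3) gives
$$\mathbb E_t\|e_{t+1}-e_t^*\|^2\le(1-\eta_t)^2\|\delta_t\|^2+\mathbb E_t\|\xi_{t+1}\|^2 .$$
The target moves by
$$\|e_{t+1}^*-e_t^*\|\le2\|b_{t+1}-b_t\|/\eta_{t+1}+\|b_t\|(\eta_{t+1}^{-1}-\eta_t^{-1}),$$
which has second moment $O(t^{-1/2}\log^2t)$. Using $\|x+y\|^2\le(1+\eta_t)\|x\|^2+(2/\eta_t)\|y\|^2$, we obtain
$$\mathbb E_t\|\eta_{t+1}\delta_{t+1}\|^2\le(1-\eta_t)\|\eta_t\delta_t\|^2+r_t,\qquad r_t\ge0,\quad\mathbb Er_t=O(t^{-5/4}\log^2t).$$
The Robbins–Siegmund theorem and $\sum\eta_t=\infty$ give $\eta_t\delta_t\to0$ almost surely. Consequently,
$$\eta_t\rho_{C_2}(e_t)-\rho_{C_2}(b_t)\to0,\qquad\|u_t\|=O(t^{-1/4}\log t)\to0. \tag{15}$$

**Step 2: the effective update is a descent direction.** Let
$$\bar v=F-\rho_{C_2}(b)=H+\operatorname{clip}_{C_2}(b).$$
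This field is bounded and Lipschitz. If $\|b\|\le C_2$, then $\bar v=F$. Otherwise, with $n=b/\|b\|$,
$$\bar v=H+C_2n,\qquad F=\bar v+(\|b\|-C_2)n .$$
Since $\|H\|\le C_1$, it follows that $\|\bar v\|\ge C_2-C_1$ and $\angle(\bar v,F)\le\angle(\bar v,n)\le\arcsin k$.

In both cases, (4) gives $\angle(\bar v,G)\le\arcsin k+\arcsin\kappa$. This is less than $\pi/2$ because $k^2+\kappa^2<1$. Hence, for some $c_1>0$,
$$\langle G,\bar v\rangle\ge c_1\|G\|\min\{\|G\|,1\}. \tag{16}$$

**Step 3: convergence.** Put $\tilde x_t=x_t-\sum_{i>t}\gamma_i(\xi_i+\zeta_i)$. By (5) and (15), almost surely $\tilde x_t-\theta_t\to0$ and
$$\tilde x_{t+1}=\tilde x_t-\gamma_{t+1}\big(\bar v(\tilde x_t)+o(1)\big).$$
Fix $\epsilon>0$. By smoothness and (16), there is $c_\epsilon>0$ such that, for large $t$,
$$h(\tilde x_{t+1})\le h(\tilde x_t)-c_\epsilon\gamma_{t+1}\qquad\text{whenever }h(\tilde x_t)\ge\epsilon .$$
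The increments tend to zero and $\sum\gamma_t=\infty$, so $\limsup h(\tilde x_t)\le\epsilon$. As $\epsilon$ was arbitrary, $\theta_t\to0$ almost surely. Finally $\|b(0)\|=\|H(0)\|\le C_1<C_2$, and Lemma 1 gives the rates. ∎
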